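# OPTIMAL CONTROL PROBLEMS WITH POLYHEDRIC STATE CONSTRAINTS ON CURVES AND SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed $L^2$ control of an elliptic equation in dimension $n=2$ or $3$, with an upper bound on the state over a compact subset $E$ of the domain. We ask for which $E$ the second order theory needs no curvature term. For a linear equation and unconstrained controls, the feasible set is polyhedric for every continuous bound if $E$ is, outside a closed set of zero capacity, locally contained in a $C^{1,1/2}$ hypersurface. This conclusion fails for every $E$ of Hausdorff dimension greater than $n-1$, for some $C^{1,\alpha}$ hypersurface whenever $\alpha<1/2$, and for some unions of two smooth hypersurfaces. With nonnegative controls, polyhedricity for all positive bounds holds if and only if $E$ is finite. For semilinear equations and the hypersurfaces of the positive result, we characterize quadratic growth and compute derivatives of solutions without curvature terms. If the control is required to be nonnegative, this needs it to be bounded away from zero on a nonempty open set containing the contact points that are not isolated in $E$.

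**AMS Subject Classification:** Primary 49K20, Secondary 49K40, 46E35, 31B15, 90C31.

**Keywords.** State constraints, polyhedricity, second order optimality conditions, sensitivity analysis, capacity, spectral synthesis.

## 1. Introduction

Bonnans and Zidani [2] studied semilinear elliptic problems with nonnegative controls and a state bounded at finitely many points. They showed that the Hessian of the Lagrangian on the critical cone determines both quadratic growth and the derivative of the solution. They left aside a bound at every point of the domain, expecting their strict qualification condition to fail there. We look between these two cases: *on which compact sets $E$ can the state be constrained without creating a curvature term?*

The envelope effect of Kawasaki [11] suggests that $E$ must be finite. We prove that this is so for nonnegative controls, if all data are to be covered. The obstruction, however, comes from the interaction of the two constraints. Without the control constraint, or where it is uniformly inactive, $E$ may be a curve in the plane or a surface in space. The regularity needed on the Hölder scale is exactly $C^{1,1/2}$, and nothing is assumed on the shape of the contact set or of the multiplier. No set of dimension greater than $n-1$ has this property. In particular, a semialgebraic set has it if and only if its interior is empty.

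Finitely many state constraints are treated in [2, 4, 6]. Wachsmuth [18, 19] removed the strict qualification condition in that case. For infinitely many constraints, sufficient conditions are given in [5], and the abstract no-gap theory of [7] involves a curvature functional that remains to be computed. The extension of [2] to two polyhedric constraints in [19, Section 2.3] still requires strict qualification. This condition fails here as soon as the multiplier has infinite support (Remark 4.6).

Polyhedricity goes back to Mignot and Haraux [14, 9], and is usually deduced from a lattice structure [18]. Our states are locally in $H^2$, so their traces on a smooth hypersurface lie in $H^{3/2}$. This is the first exponent at which $z\mapsto z^+$ ceases to act [3]. The closest result in $H^2$ is due to Rao and Sokołowski [15]. They treat an obstacle on the whole domain, assuming that functions which vanish on the support of the multiplier belong to $H^2_0$ of its complement. A piece of smooth hypersurface does not satisfy this assumption. We separate the tangential and normal parts of the gradient, and apply Hedberg's spectral synthesis theorem [10, 1] to the tangential part only.

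Section 2 reduces the question to an approximation property of $E$, and proves the result on finite sets. Section 3 contains the geometric results. Section 4 gives the optimality conditions and the sensitivity analysis for semilinear equations.

**Notations.** The radial, tangent and normal cones to a convex set $K$ are $\mathcal R_K$, $T_K$ and $N_K$. The set $K$ is polyhedric if $\mathcal R_K(u)\cap\lambda^\perp$ is dense in $T_K(u)\cap\lambda^\perp$ for all $u\in K$ and $\lambda\in N_K(u)$. Throughout, $n\in\{2,3\}$, so the elements of $H^2:=H^2(\mathbb R^n)$ are continuous. A set is *polar* if its $H^1$ capacity is zero, and "q.e." means outside a polar set. We write $\operatorname{av}_B$ for the mean over $B$, and $\mathcal M$ for the uncentered maximal operator.

## 2. Curvature free sets

### 2.1. The control problem

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary. Let $\phi$, $\phi_y$, $\phi_{yy}$ be continuous on $\overline\Omega\times\mathbb R$, with $\phi_y\ge0$. The state $y_u$ solves
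$$-\Delta y+\phi(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$
The map $u\mapsto y_u$ is $C^2$ from $L^2(\Omega)$ to $V:=\{y\in H^1_0(\Omega);\ \Delta y\in L^2(\Omega)\}$; see [2, Theorem 4.1]. The space $V$ embeds continuously in $H^2_{loc}(\Omega)$ and compactly in $C(\overline\Omega)$.

Given a nonempty compact $E\subset\Omega$, $b\in C(E)$, $y_d\in L^2(\Omega)$ and $N>0$, consider
$$(\mathcal P)\qquad \operatorname{Min}\ F(u):=\tfrac12\|y_u-y_d\|_2^2+\tfrac N2\|u\|_2^2;\qquad u\in U,\quad y_u\le b\text{ on }E,$$
where $U$ is either $L^2(\Omega)$ or $L^2_+(\Omega)$. Denote the feasible set by $K$. For $\bar u\in K$ with state $\bar y$, set
$$I:=\{x\in E;\ \bar y(x)=b(x)\},\qquad A:=-\Delta+\phi_y(\cdot,\bar y),\qquad z_h:=A^{-1}h\in V .$$
The critical cone is
$$C(\bar u):=\{h\in T_U(\bar u);\ z_h\le0\text{ on }I,\ DF(\bar u)h\le0\}.$$
A *multiplier* consists of $q\in N_U(\bar u)$ and a finite measure $\mu\ge0$ on $I$ such that $DF(\bar u)=-\lambda$, where
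$$\lambda(h):=\langle q,h\rangle+\int z_h\,d\mu .\tag{2.1}$$
Equivalently, $N\bar u+p+q=0$, where $p\in L^2(\Omega)$ solves the Dirichlet problem $Ap=\bar y-y_d+\mu$. In that case
$$C(\bar u)=\{h\in T_U(\bar u)\cap q^\perp;\ z_h\le0\text{ on }I,\ z_h=0\text{ on }\operatorname{supp}\mu\}.$$
The Hessian of the Lagrangian is the Legendre form
$$Q_0(h):=\int_\Omega\big(Nh^2+(1-p\,\phi_{yy}(x,\bar y))z_h^2\big)\,dx .$$
With the perturbed target $y_d+ty_1$, $t\ge0$, we associate the subproblem
$$(SP)\qquad \operatorname{Min}_{h\in C(\bar u)}\ \tfrac12Q_0(h)-\int_\Omega z_hy_1\,dx .$$

### 2.2. An approximation property

For compact sets $S\subset I\subset E$, let $\mathcal D(S,I)$ be the convex cone of those $v\in H^2$ that vanish on $S$ and are nonpositive on some neighborhood of $I$ *relative to $E$*.

**DEFINITION 2.1.** *A compact set $E\subset\mathbb R^n$ is* curvature free *if, for all compact $S\subset I\subset E$, every $z\in H^2$ with $z=0$ on $S$ and $z\le0$ on $I$ lies in the closure of $\mathcal D(S,I)$.*

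We shall use a localized form of this property.

**(L)** Let $E$ be curvature free, let $z\in V$ satisfy $z=0$ on $S$ and $z\le0$ on $I$, and let $O\subset\Omega$ be an open set containing $I$. Then there are arbitrarily small $\zeta\in H^2$, compactly supported in $O$, such that $z+\zeta$ vanishes on $S$ and is nonpositive on a relative neighborhood of $I$.

Indeed, take $\chi\in C_c^\infty(O)$ equal to $1$ near $I$, take $v\in\mathcal D(S,I)$ close to $\chi z$, and set $\zeta:=\chi(v-\chi z)$.

In the rest of this section $\phi=0$. The next lemma turns a failure of approximation into curvature, by a suitable choice of $b$.

**LEMMA 2.2.** *Let $\bar u\in U$ and $q\in N_U(\bar u)$. Let $I\subset E$ be nonempty and compact, and let $\mu\ge0$ be a finite measure on $I$. Define $\lambda$ by (2.1), and set*
$$\Gamma:=\{h\in T_U(\bar u);\ \lambda(h)=0,\ z_h\le0\text{ on a relative neighborhood of }I\}.$$
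*Let $e\in L^2(\Omega)$ satisfy $\langle e,\cdot\rangle\le0$ on $\Gamma$. Then there is $b\in C(E)$, with $b\ge\bar y$ and contact set $I$, having the following property. If $t_k\downarrow0$, $\bar u+t_kh_k\in K$, $h_k\rightharpoonup h$, and $\lambda(h_k)/t_k$ is bounded below, then $\langle e,h\rangle\le0$.*

*Proof.* Let $I_j:=\{x\in E;\ \operatorname{dist}(x,I)\le1/j\}$. The sets
$$\Gamma_{j,\varepsilon}:=\{h\in T_U(\bar u);\ \|h\|_2\le j,\ z_h\le0\text{ on }I,\ z_h\le\varepsilon\text{ on }I_j,\ \lambda(h)\ge-\varepsilon\}$$
are weakly compact, and as $\varepsilon\downarrow0$ they decrease to a subset of $\Gamma$. Hence there is a sequence $\varepsilon_j$, strictly decreasing to $0$, such that $\langle e,\cdot\rangle<1/j$ on $\Gamma_{j,\varepsilon_j}$.

Set $b:=\bar y+w(\operatorname{dist}(\cdot,I))$, where $w$ is continuous and increasing, $w(0)=0$, and $w(1/j)=\varepsilon_j\varepsilon_{j+1}^2$. For large $k$, define $j=j(k)$ by $\varepsilon_{j+1}^2<t_k\le\varepsilon_j^2$, so that $j(k)\to\infty$. Feasibility gives $z_{h_k}\le0$ on $I$ and $z_{h_k}\le w(1/j)/t_k\le\varepsilon_j$ on $I_j$. Moreover $\lambda(h_k)\ge-C\varepsilon_j^2$. Thus $h_k\in\Gamma_{j,\varepsilon_j}$ for large $k$, and $\langle e,h_k\rangle<1/j(k)$. □

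Call $b\in C(E)$ *admissible* if $U=L^2(\Omega)$, or if $U=L^2_+(\Omega)$ and $b>0$. Slater's condition then holds. Consequently $T_K(\bar u)=\{h\in T_U(\bar u);\ z_h\le0\text{ on }I\}$, and $N_K(\bar u)$ consists of the functionals (2.1).

**THEOREM 2.3.** *Let $\phi=0$, and consider the following statements, each required for all admissible $b$.*

(i) *$K$ is polyhedric.*

(ii) *If $\bar u$ is a local minimizer over $K$ of a $C^2$ function $f:L^2(\Omega)\to\mathbb R$, then $D^2f(\bar u)(h,h)\ge0$ for all $h\in T_K(\bar u)\cap Df(\bar u)^\perp$.*

(iii) *For all $y_d,y_1\in L^2(\Omega)$, the solution $u(t)$ of $(\mathcal P)$ with target $y_d+ty_1$ satisfies $u(t)=u(0)+t\bar h+o(t)$, where $\bar h$ solves $(SP)$ at $\bar u=u(0)$.*

*If $U=L^2(\Omega)$, each statement holds if and only if $E$ is curvature free. If $U=L^2_+(\Omega)$, each holds if and only if $E$ is finite.*

*Proof. Step a. Sufficiency.* Let $U=L^2(\Omega)$, $\lambda\in N_K(\bar u)$ and $h\in T_K(\bar u)\cap\lambda^\perp$. Apply (L) to $z_h$ with $S=\operatorname{supp}\mu$. Since $b-\bar y$ is bounded away from zero outside any relative neighborhood of $I$, we have $h-\Delta\zeta\in\mathcal R_K(\bar u)\cap\lambda^\perp$. This gives (i). If $U=L^2_+(\Omega)$ and $E$ is finite, (i) holds because the intersection of $L^2_+(\Omega)$ with finitely many closed half spaces is polyhedric [18].

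Statement (i) implies (ii) by density. It implies (iii) by the theorem of Mignot and Haraux [14, 9]: the directional derivative of the projection onto a polyhedric set is the projection onto the critical cone. Here the scalar product is the one given by $Q_0$.

*Step b.* Suppose that the condition on $E$ fails. We construct $\bar u,q,I,\mu$ as in Lemma 2.2, a target with $DF(\bar u)=-\lambda$, a point $a_1\in I$, and $h_0\in T_U(\bar u)$ such that
$$\lambda(h_0)=0,\qquad z_{h_0}\le0\text{ on }I,\qquad z_{h_0}(a_1)<0,\qquad h_0\notin\overline\Gamma .\tag{2.2}$$

First let $U=L^2(\Omega)$, and let $S\subset I_0$ and $z$ violate Definition 2.1. Then $I_0\ne E$. Adding to $z$ a function that vanishes near $I_0$ preserves the violation. So we may assume that $z$ has compact support in $\Omega$, and that $z(a_1)<0$ for some $a_1\in E\setminus I_0$. Take $I:=I_0\cup\{a_1\}$, $q:=0$, and $\mu$ with support $S$. Let $p$ solve the Dirichlet problem $-\Delta p=\mu$, and set
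$$\bar u:=-p/N,\qquad y_d:=\bar y,\qquad h_0:=-\Delta z .$$
Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $E\cup\operatorname{supp}z$. If $h_k\in\Gamma$ converged to $h_0$, then $\chi z_{h_k}\in\mathcal D(S,I_0)$ would converge to $z$. Hence (2.2) holds.

Now let $U=L^2_+(\Omega)$ and let $E$ be infinite. Choose an accumulation point $a_0$ of $E$, a unit vector $\tau$ in the contingent cone of $E$ at $a_0$, and $a_1\in E\setminus\{a_0\}$. Take $I:=\{a_0,a_1\}$ and $\mu:=\delta_{a_0}$. With $G$ the Green function, let $p:=G(a_0,\cdot)-\psi$, where $\psi\in C_c^\infty(\Omega)$ makes $p$ negative on a small ball $B$ around $a_1$. Set
$$\bar u:=\max(-p,0)/N,\qquad q:=-\max(p,0),\qquad y_d:=\bar y-\Delta\psi .$$
Then $DF(\bar u)=-\lambda$. Also $\bar y>0$ in $\Omega$, so every continuous $b\ge\bar y$ is admissible.

Each $h\in\Gamma$ is orthogonal to $q$, and therefore vanishes on the neighborhood $\{p>0\}$ of $a_0$. Thus $z_h$ is harmonic there. Since $z_h(a_0)=0$ and $z_h\le0$ on $E$ near $a_0$, we get $\tau\cdot\nabla z_h(a_0)\le0$. By interior estimates this inequality extends to $\overline\Gamma$.

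The functions $G(a_0,\cdot)$, $G(a_1,\cdot)$ and $\tau\cdot\nabla_xG(a_0,\cdot)$ are harmonic in the connected set $\Omega\setminus I$, and their singularities are linearly independent. So they are linearly independent in $L^2(B)$. Hence some $h_0$ vanishing outside $B$ satisfies
$$z_{h_0}(a_0)=0,\qquad z_{h_0}(a_1)=-1,\qquad \tau\cdot\nabla z_{h_0}(a_0)=1 .$$
Again (2.2) holds.

*Step c.* Since $\Gamma$ is a convex cone, there is $e$ with $\langle e,\cdot\rangle\le0$ on $\Gamma$ and $\langle e,h_0\rangle>0$. Take $b$ from Lemma 2.2. Then $\bar u$ solves $(\mathcal P)$ and $h_0\in C(\bar u)$.

For any $y_1$, the quotient $h_t:=(u(t)-\bar u)/t$ satisfies
$$-\lambda(h_t)/t+\tfrac12Q_0(h_t)\le\int_\Omega z_{h_t}y_1\,dx,\qquad\lambda(h_t)\le0 .$$
So $h_t$ and $\lambda(h_t)/t$ are bounded, and every weak limit point $h$ of $h_t$ satisfies $\langle e,h\rangle\le0$. On the other hand, $\bar h$ is the $Q_0$-projection onto $C(\bar u)$ of the vector representing $h\mapsto\int z_hy_1$. These vectors are dense as $y_1$ varies, because $h\mapsto z_h$ is injective. For some $y_1$, therefore, $\bar h$ is so close to $h_0$ that $\langle e,\bar h\rangle>0$. Thus (iii) fails, and so does (i).

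Finally, let $f(u):=F(u)+\kappa\langle e,u-\bar u\rangle z_{u-\bar u}(a_1)$. For large $\kappa>0$ we have $D^2f(\bar u)(h_0,h_0)<0$. If $\bar u$ were not a local minimizer of $f$ over $K$, there would be feasible points $\bar u+t_kh_k$ with $t_k\downarrow0$, $\|h_k\|_2=1$, $h_k\rightharpoonup h$, and
$$-\lambda(h_k)/t_k+\tfrac12Q_0(h_k)+\kappa\langle e,h_k\rangle z_{h_k}(a_1)\le0 .$$
Lemma 2.2 applies, and $z_h(a_1)\le0$, so the third term has a nonnegative limit. The first term is nonnegative and the second is at least $N/2$. This contradiction shows that (ii) fails. □

## 3. Geometric conditions

### 3.1. Tools

We use the following standard facts [1, 8]. Sets of $\sigma$-finite $\mathcal H^{n-2}$ measure are polar, and polar sets are $\mathcal H^s$-null for $s>n-2$. An $H^1$ function has Lebesgue points q.e., and we give it its Lebesgue values. A compactly supported measure with $\sigma(B(x,r))\le Cr^s$, $s>n-2$, belongs to $H^{-1}$ and does not charge $\mathcal H^s$-null sets.

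Let $B$ be a ball of radius $r$, and let $g$ be the mean of $\nabla z$ over a subset of $B$ of comparable measure. Since $7/4>n/2$, the Sobolev and Poincaré inequalities give
$$r^{-1}\operatorname*{osc}_{x\in B}\,(z(x)-g\cdot x)+\operatorname{av}_B|\nabla z-g|\le Cr\big(\operatorname{av}_B|D^2z|^{7/4}\big)^{4/7}.\tag{3.1}$$

For a nonempty closed set $Z$, with $d:=\operatorname{dist}(\cdot,Z)$, we use the Whitney cubes $Q$ of $\mathbb R^n\setminus Z$ and their partition of unity $\varphi_Q\ge0$ [17, Chapter VI]. Let $\ell_Q$ be the diameter of $Q$, and let $x_Q\in Z$ be a point nearest to $Q$. Then
$$\ell_Q\le\operatorname{dist}(Q,Z)\le4\ell_Q,\qquad |D^j\varphi_Q|\le C\ell_Q^{-j},$$
and on $\operatorname{supp}\varphi_Q$ we have $d\ge\ell_Q/2$ and $|x-x_Q|\le6\ell_Q$. This support meets only the cubes $Q'$ that touch $Q$. Their number is bounded and their sizes are comparable to $\ell_Q$. The ball $B_Q:=B(x_Q,50\ell_Q)$ contains these cubes and the points $x_{Q'}$. For affine functions $L_Q$,
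$$\Big|D^2\sum_{Q'}\varphi_{Q'}L_{Q'}\Big|\le C\ell_Q^{-2}\max_{Q'\text{ touching }Q}\ \sup_Q|L_{Q'}-L_Q|\quad\text{on }Q.\tag{3.2}$$

**THEOREM 3.1.** (*Hedberg [10], in the form of [1, Theorem 9.1.3].*) *Let $Z$ be closed, and let $z\in H^2$ satisfy $z=0$ on $Z$ and $\nabla z=0$ q.e. on $Z$. For every $\varepsilon>0$ and every compact set disjoint from $Z$, there is $\theta\in C_c^\infty(\mathbb R^n\setminus Z)$, equal to $1$ on that compact set, with $0\le\theta\le1$ and $\|(1-\theta)z\|_{H^2}<\varepsilon$.*

**LEMMA 3.2.** *Let $z\in H^2$.*

(i) *At q.e. $x$, we have $r^{2-n}\int_{B(x,r)}|D^2z|^2\to0$, and $z$ is differentiable with gradient the Lebesgue value $\nabla z(x)$.*

(ii) *Let $0<\beta<1$. At $\mathcal H^{n-2+\beta}$-a.e. $x$,*
$$z(y)=z(x)+\nabla z(x)\cdot(y-x)+O(|y-x|^{1+\beta/2}).$$

(iii) *Let $M$ be a $C^1$ hypersurface, and let $\Pi_x$ be the orthogonal projection onto its tangent space at $x$. Then $\Pi_x\nabla z(x)=0$ at q.e. $x\in Z:=M\cap\{z=0\}$.*

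*Proof.* For $0\le s<n$, we have $r^{-s}\int_{B(x,r)}|D^2z|^2\to0$ at $\mathcal H^s$-a.e. $x$ [8, Section 2.4.3]. With $s=n-2$, (3.1) gives (i). With $s=n-2+\beta$, the right side of (3.1) is $O(r^{\beta/2})$. Summing over dyadic radii gives $\operatorname{av}_{B(x,r)}\nabla z=\nabla z(x)+O(r^{\beta/2})$, and (ii) follows.

For (iii), consider the points $x\in Z$ where $z$ is differentiable and $\Pi_x\nabla z(x)\ne0$. At such a point, the contingent cone of $Z$ lies in a subspace of dimension $n-2$. If $n=2$, these points are isolated in $Z$, hence countable. If $n=3$, each of them has a coordinate index $i$ and an integer $j$ such that $|y-x|\le2|y_i-x_i|$ for all $y\in Z\cap B(x,1/j)$. The points with a given pair $(i,j)$ form, locally, a Lipschitz image of a subset of $\mathbb R$. In both cases the set considered is polar. □

### 3.2. Hypersurfaces

A *$C^{1,1/2}$ graph* is a set $M=\{x_n=f(x_1,\dots,x_{n-1})\}$, in some orthonormal coordinates, where $\nabla f$ is bounded and $\frac12$-Hölder continuous on $\mathbb R^{n-1}$.

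**PROPOSITION 3.3.** *Let $M$ be a $C^{1,1/2}$ graph, let $z\in H^2$ have compact support, and set $Z:=M\cap\{z=0\}$. Then $z$ is a limit in $H^2$ of functions that vanish on $Z$ and are nonpositive on a neighborhood in $M$ of $M\cap\{z\le0\}$.*

*Proof.* We use the Whitney cubes of $\mathbb R^n\setminus Z$. Constants may depend on $M$ and on $\operatorname{supp}z$. Set $\Pi_Q:=\Pi_{x_Q}$ and
$$g_Q:=\operatorname{av}_Q\nabla z,\qquad L_Q(x):=\Pi_Qg_Q\cdot(x-x_Q),$$
$$m_Q:=\ell_Q\big(\operatorname{av}_{B_Q}|D^2z|^{7/4}\big)^{4/7},\qquad\eta_Q:=m_Q+\ell_Q^{1/2}|g_Q| .$$
For $x\in M$, the component of $x-x_Q$ normal to $M$ at $x_Q$ is $O(|x-x_Q|^{3/2})$. Since $z(x_Q)=0$, (3.1) gives
$$|z-L_Q|\le C_0\,\ell_Q\eta_Q\quad\text{on }M\cap B_Q.\tag{3.3}$$
The maximal theorem in $L^{8/7}$ gives
$$\sum_Q\ell_Q^{n-2}m_Q^2\le C\int\big(\mathcal M|D^2z|^{7/4}\big)^{8/7}dx<\infty.\tag{3.4}$$
The corresponding sum for $\eta_Q$ may diverge, so we select a subfamily. Call $Q$ *porous* if there is $y_Q\in M$ with
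$$|y_Q-x_Q|\le6\ell_Q,\qquad d(y_Q)\ge\ell_Q/4 .$$
Let $\mathcal W$ be the family of porous cubes. It contains every $Q$ such that $\operatorname{supp}\varphi_Q$ meets $M$. Since $y_Q\in\operatorname{supp}z$, the porous cubes lie in a bounded set.

*Step a. We claim that*
$$\sum_{Q\in\mathcal W}\ell_Q^{n-2}\eta_Q^2<\infty.\tag{3.5}$$
Let $D_Q:=M\cap B(y_Q,\ell_Q/8)$. Its surface measure is comparable to $\ell_Q^{n-1}$. On $D_Q$ we have $\ell_Q/8\le d(x)\le|x-x_Q|\le7\ell_Q$, so the sets $D_Q$ have bounded overlap. Integration along vertical segments of length $\ell_Q$, together with (3.1), shows that the surface mean of $|\nabla z-g_Q|$ over $D_Q$ is at most $Cm_Q$. Hence
$$\ell_Q^{n-1}|g_Q|^2\le C\int_{D_Q}|\nabla z|^2d\mathcal H^{n-1}+C\ell_Q^{n-1}m_Q^2 .$$
The trace of $\nabla z$ belongs to $L^2(M)$. Summing and using (3.4), we obtain (3.5).

*Step b. We claim that*
$$|\Pi_Qg_Q|\le C\eta_Q\quad\text{for }Q\notin\mathcal W.\tag{3.6}$$
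Let $\tau$ be a unit tangent vector at $x_Q$ with $\Pi_Qg_Q=|\Pi_Qg_Q|\tau$. There is $y\in M$ with $|y-x_Q-\ell_Q\tau|\le C_1\ell_Q^{3/2}$. If $C_1\ell_Q^{1/2}>1/4$, then (3.6) follows from the definition of $\eta_Q$. Otherwise $d(y)<\ell_Q/4$, because $Q$ is not porous. So some $y'\in Z$ satisfies $|y'-x_Q-\ell_Q\tau|\le\ell_Q/2$. Then $L_Q(y')\ge\frac12\ell_Q|\Pi_Qg_Q|$, and (3.3) at $y'$ gives (3.6).

*Step c. The tangential part.* Define
$$z_0:=\sum_{Q\in\mathcal W}\varphi_QL_Q\ \text{ off }Z,\qquad z_0:=0\ \text{ on }Z .$$
We show that $z_0\in H^2$ and $\nabla z_0=0$ q.e. on $Z$.

Let $Q\in\mathcal W$, and let $Q'$ touch $Q$. We have $|g_Q-g_{Q'}|\le Cm_Q$ and $|\Pi_Q-\Pi_{Q'}|\le C\ell_Q^{1/2}$. By (3.3), $|L_Q(x_{Q'})|\le C\ell_Q\eta_Q$. Therefore
$$|L_Q-L_{Q'}|\le C\ell_Q\eta_Q\quad\text{on }Q\cup Q'.$$
If $Q'\notin\mathcal W$, then (3.6) and $\eta_{Q'}\le C(\eta_Q+m_{Q'})$ give in addition
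$$|L_Q|\le C\ell_Q(\eta_Q+m_{Q'})\quad\text{on }Q\cup Q'.$$
Apply (3.2), with $L_Q$ replaced by $0$ when $Q\notin\mathcal W$. By (3.4) and (3.5), $D^2z_0\in L^2(\mathbb R^n\setminus Z)$. Moreover,
$$\ell_Q^{-1}|z_0|+|\nabla z_0|\le C\max_{Q'\text{ touching }Q}|\Pi_{Q'}g_{Q'}|\quad\text{on each }Q.\tag{3.7}$$
As $z_0$ has bounded support, it follows that $z_0\in H^2(\mathbb R^n\setminus Z)$. Since $\ell_Q|g_Q|\le C\ell_Q^{1-n/6}\|\nabla z\|_{L^6}$, the function $z_0$ is also continuous on $\mathbb R^n$.

By Lemma 3.2(iii), q.e. $x\in Z$ is a Lebesgue point of $\nabla z$ with $\Pi_x\nabla z(x)=0$. Fix such a point. The cubes meeting $B(x,r)$, and those touching them, lie in $B(x,Cr)$ and satisfy
$$|\Pi_Qg_Q|\le|g_Q-\nabla z(x)|+Cr^{1/2}|\nabla z(x)| .$$
Hence (3.7) gives
$$r^{-n}\int_{B(x,r)}|\nabla z_0|\le C\operatorname{av}_{B(x,Cr)}|\nabla z-\nabla z(x)|+Cr^{1/2}|\nabla z(x)|\to0.\tag{3.8}$$
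The function $z_0$ is of class $H^2$ on each side of $M$. The two traces of $\nabla z_0$ agree on $M\setminus Z$, where $z_0$ is smooth. By (3.8), both vanish $\mathcal H^{n-1}$-a.e. on $Z$. So $z_0\in H^2$, and (3.8) now says that $\nabla z_0=0$ q.e. on $Z$.

*Step d. Conclusion.* For $\delta>0$, let
$$\rho_\delta:=C_0\sum_{Q\in\mathcal W,\ \ell_Q\le\delta}\ell_Q\eta_Q\varphi_Q\ \ge0 .$$
By (3.5), the series converges in $H^2$, and $\rho_\delta\to0$ in $H^2$ as $\delta\to0$. In particular $\rho_\delta=0$ on $Z$. At a point of $M$ where $0<d<\delta/2$, only porous cubes with $\ell_Q\le\delta$ contribute to the partition of unity. By (3.3), $|z-z_0|\le\rho_\delta$ at such a point.

Apply Theorem 3.1 to $z_0$, with $\varepsilon=\delta$ and the compact set $M\cap\{d\ge\delta/2\}$. Set
$$z_\delta:=z-(1-\theta)z_0-\rho_\delta .$$
Then $z_\delta\to z$ in $H^2$ and $z_\delta=0$ on $Z$. On $M$,
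$$z_\delta=\theta z+(1-\theta)(z-z_0)-\rho_\delta\le\theta z .$$
The right side vanishes near $Z$ and is nonpositive on the open set $\{z<0\}$. This proves the proposition. □

**THEOREM 3.4.** *Let $E$ be compact, and let $P\subset E$ be closed and polar. Suppose that every point of $E\setminus P$ has an open neighborhood $W$ such that $E\cap W$ is contained in a $C^{1,1/2}$ graph. Then $E$ is curvature free.*

*Proof.* Let $S,I,z$ be as in Definition 2.1. Theorem 3.1 applies to $z$ and the set $P\cap\{z=0\}$, on which the condition on the gradient is void. Replacing $z$ by $\theta z$, we may assume that $z\le0$ on an open set $W_0\supset P\cap I$.

Cover $I$ by $W_0$ and by bounded open sets $W_1,\dots,W_k$, with $E\cap W_i$ contained in a graph $M_i$. Choose $\chi_i\in C_c^\infty(W_i)$, $0\le i\le k$, nonnegative and with sum $1$ near $I$. Both $(1-\sum_i\chi_i)z$ and $\chi_0z$ belong to $\mathcal D(S,I)$.

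For $i\ge1$, apply Proposition 3.3 to $\chi_iz$ and $M_i$. Multiply the approximations by a nonnegative function in $C_c^\infty(W_i)$ equal to $1$ on $\operatorname{supp}\chi_i$. The products belong to $\mathcal D(S,I)$ and converge to $\chi_iz$. Since $\mathcal D(S,I)$ is a convex cone, $z$ lies in its closure. □

The theorem covers, for example, boundaries of polytopes, countable compact sets, and rectifiable arcs in $\mathbb R^3$.

### 3.3. Sets with curvature

The next result shows that the dimension, the Hölder exponent, and the dimension of the exceptional set in Theorem 3.4 cannot be improved.

**THEOREM 3.5.** (i) *No compact set of Hausdorff dimension greater than $n-1$ is curvature free.*

(ii) *For each $\alpha\in(0,1/2)$, there is a $C^{1,\alpha}$ function whose graph over $[0,1]^{n-1}$ is not curvature free.*

(iii) *For each $\beta\in(0,1)$, there are two $C^\infty$ graphs over $[0,1]^{n-1}$ whose intersection has dimension $n-2+\beta$ and whose union is not curvature free.*

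*Proof.* In each case we find, after a rigid motion, a compact set $S\subset E\cap\{x_n=0\}$ and a nonzero measure $\sigma\ge0$ on $S$, with $\sigma(B(x,r))\le Cr^s$ for some $s>n-2$, such that
$$\partial_nv\le0\quad\sigma\text{-a.e., for all }v\in\mathcal D(S,S).\tag{3.9}$$
This suffices. Indeed, $v\mapsto\int\partial_nv\,d\sigma$ is continuous on $H^2$, so a function equal to $x_n$ near $E$ is not in the closure of $\mathcal D(S,S)$.

(i) The points where the contingent cone of $E$ differs from $\mathbb R^n$ lie in countably many Lipschitz graphs [16, Chapter IX]. To see this, note that such a point is the vertex of a truncated open cone that misses $E$, whose shape can be taken from a countable family. Points sharing the same cone lie locally in a Lipschitz graph.

Take $n-1<s'<\dim E$. There is a compact $E'\subset E$, disjoint from these graphs, with $0<\mathcal H^{s'}(E')<\infty$ [13, Chapter 8]. By the slicing theorem [13, Theorem 10.10], some hyperplane meets $E'$ in a set $S$ of dimension $s'-1>n-2$. Frostman's lemma provides $\sigma$. If $v\in\mathcal D(S,S)$, each $x\in S$ is a local maximum point of $v$ on $E$. The contingent cone at $x$ is $\mathbb R^n$, so $\nabla v(x)=0$ whenever $v$ is differentiable at $x$. Lemma 3.2(i) gives (3.9).

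For (ii) and (iii), let $T\subset[0,1]$ be the symmetric Cantor set with ratio $\varrho=2^{-1/\beta}$, which has dimension $\beta$. For every $j$, each point of $T$ is within distance $\varrho^j$ of a gap $J_j$ of length $g_j=(1-2\varrho)\varrho^j$. Let $\sigma$ be the natural product measure on $T\times[0,1]^{n-2}\times\{0\}$, so that $s=n-2+\beta$.

(ii) Choose $\beta\in(2\alpha,1)$ and $\psi\in C_c^\infty(0,1)$ with $\psi(1/2)=1$. On each gap $(a,a+g)$ set $f(t):=g^{1+\alpha}\psi((t-a)/g)$, and set $f:=0$ elsewhere. Then $f\in C^{1,\alpha}$. Let $E$ be the graph $x_n=f(x_1)$ over $[0,1]^{n-1}$, and let $S:=\operatorname{supp}\sigma$.

Let $v\in\mathcal D(S,S)$. The expansion in Lemma 3.2(ii) holds at $\sigma$-a.e. $x$, and there $\partial_1v(x)=0$ because $T$ is perfect. Evaluate $v$ at the point of $E$ above the midpoint of $J_j$, keeping $x_2$ fixed if $n=3$. For large $j$,
$$0\ge\partial_nv(x)\,g_j^{1+\alpha}+O(g_j^{1+\beta/2}).$$
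Since $\beta/2>\alpha$, (3.9) follows.

(iii) Let $f\ge0$ be a $C^\infty$ function with zero set $T$. Let $S:=[0,1]^{n-1}\times\{0\}$, and let $E$ be the union of $S$ and the graph $x_n=f(x_1)$ over $[0,1]^{n-1}$. Let $v\in\mathcal D(S,S)$, and let $x\in\operatorname{supp}\sigma$ be a Lebesgue point of $\nabla v$ at which Lemma 3.2(i) holds.

Take a cube $R_j=R_j'\times(0,g_j)$ within distance $Cg_j$ of $x$, where $R'_j\subset[0,1]^{n-1}$ has first factor $J_j$. For large $j$, we have $0<f\le g_j$ on $J_j$, and $v\le0$ on the graph above $R_j'$. So, on a.e. vertical segment of $R_j$, the mean of $\partial_nv$ over $(0,f)$ is nonpositive. Its mean over $(0,g_j)$ is then at most $\int_0^{g_j}|\partial_n^2v|$. Hence
$$\operatorname{av}_{R_j}\partial_nv\le g_j\operatorname{av}_{R_j}|D^2v|\to0 .$$
The left side tends to $\partial_nv(x)$, which proves (3.9). □

**COROLLARY 3.6.** *A compact semialgebraic set is curvature free if and only if its interior is empty.*

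*Proof.* If the interior is empty, the set is locally a smooth hypersurface outside a closed semialgebraic subset of dimension at most $n-2$. That subset is polar, so Theorem 3.4 applies. Otherwise Theorem 3.5(i) applies. □

## 4. Application to semilinear problems

We return to a general $\phi$. Let $\bar u\in K$, and assume:

**(H)** The set $E$ is curvature free. If $U=L^2_+(\Omega)$, there are moreover a nonempty open set $O\subset\Omega$ and $c>0$ such that $\bar u\ge c$ a.e. in $O$, and every point of $I\setminus O$ is isolated in $E$.

If $U=L^2(\Omega)$, we set $O:=\Omega$ and $c:=1$. In both cases $I\setminus O$ is a finite set $\{a_1,\dots,a_m\}$, possibly empty, and $I_0:=I\cap O$ is compact.

**LEMMA 4.1.** *Under* (H), *there are $k_1,\dots,k_m\in L^\infty(\Omega)$, vanishing outside $O$, with $z_{k_i}(a_j)=\delta_{ij}$. There is at most one multiplier, and there is one if $\bar u$ is a local solution.*

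*Proof.* For the first claim we follow [2, Lemma 4.6]. If it failed, the solution of $A\tilde p=\sum_ic_i\delta_{a_i}$ would vanish on $O$ for some nonzero $(c_i)$. Unique continuation in $\Omega\setminus\{a_1,\dots,a_m\}$ would give $\tilde p=0$, which is impossible.

Every multiplier satisfies $p=-N\bar u$ on $O$. So the difference $\tilde p$ of two adjoint states vanishes on $O$, and so does the difference $\tilde\mu=A\tilde p$ of the measures. Then $\tilde\mu(\{a_i\})=\int\tilde p\,k_i=0$, which gives uniqueness.

Finally, $h:=-c\mathbf 1_O$ satisfies $\bar u+h\in U$, and $z_h<0$ on $E$ by the strong maximum principle. This is Robinson's condition, which gives existence at a local solution. □

Let $(q,\mu)$ be a multiplier. Taylor expansion of the Lagrangian gives, for $u\in K$,
$$F(u)-F(\bar u)=\tfrac12Q_0(u-\bar u)+\Sigma(u)+o(\|u-\bar u\|_2^2),\tag{4.1}$$
where
$$\Sigma(u):=-\langle q,u-\bar u\rangle-\int(y_u-\bar y)\,d\mu\ \ge0 .$$
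We want feasible paths along which $\Sigma$ is negligible. The corrections given by (L) may have an unbounded Laplacian, and thus violate the control constraint. We handle this with a one-sided version of the Lusin type truncation of Sobolev functions [12].

**LEMMA 4.2.** *Let $\zeta\in H^2$ have compact support in $O$. For large $\Lambda$ there are an open set $\omega_\Lambda\Subset O$ and $\zeta_\Lambda\in H^2$ such that*
$$\zeta_\Lambda\le\zeta,\qquad\zeta_\Lambda=\zeta\ \text{ off }\omega_\Lambda,\qquad|D^2\zeta_\Lambda|\le C\Lambda,$$
*with $C$ depending only on $n$. As $\Lambda\to\infty$, we have $\Lambda^2|\omega_\Lambda|\to0$ and $\zeta_\Lambda\to\zeta$ in $H^2$.*

*Proof.* Let $\omega_\Lambda:=\{\mathcal M|D^2\zeta|^2>\Lambda^2\}$. This set lies within distance $O(\Lambda^{-2/n})$ of $\operatorname{supp}\zeta$. The weak type inequality gives
$$\Lambda^2|\omega_\Lambda|\le C\int_{\{|D^2\zeta|^2>\Lambda^2/2\}}|D^2\zeta|^2\to0 .$$
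For each Whitney cube $Q$ of $\omega_\Lambda$ we have $\operatorname{av}_{B_Q}|D^2\zeta|^2\le\Lambda^2$, because $x_Q\notin\omega_\Lambda$. By (3.1), there is an affine $L_Q$, with gradient $\operatorname{av}_Q\nabla\zeta$, such that $0\le\zeta-L_Q\le C\Lambda\ell_Q^2$ on $B_Q$. With Poincaré's inequality, this gives $\|\varphi_Q(\zeta-L_Q)\|_{H^2}^2\le C\Lambda^2|Q|$. Set
$$\zeta_\Lambda:=\zeta-\sum_Q\varphi_Q(\zeta-L_Q).$$
The series converges in $H^2$, and $\|\zeta-\zeta_\Lambda\|_{H^2}^2\le C\Lambda^2|\omega_\Lambda|$. On $\omega_\Lambda$ we have $\zeta_\Lambda=\sum\varphi_QL_Q$, and (3.2) bounds its Hessian by $C\Lambda$. Elsewhere $|D^2\zeta_\Lambda|=|D^2\zeta|\le\Lambda$ a.e. □

**PROPOSITION 4.3.** *Assume* (H), *and let $(q,\mu)$ be a multiplier. For every $h\in C(\bar u)$ there are feasible controls $u_t=\bar u+th+o(t)$, $t\downarrow0$, with $\Sigma(u_t)=o(t^2)$.*

*Proof.* By a diagonal argument, the set of directions admitting such a path is closed. Let $S:=\operatorname{supp}\mu$.

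If $U=L^2(\Omega)$, apply (L) to $z_h$, and take the control whose state is $\bar y+t(z_h+\zeta)$. It is feasible for small $t$, equals $\bar u+t(h+A\zeta)+O(t^2)$, and has $\Sigma=0$. This settles that case. From now on $U=L^2_+(\Omega)$. Fix $\chi\in C_c^\infty(O)$ equal to $1$ near $I_0$.

*Step a.* We claim that $h$ is a limit of directions $k+A\zeta$ such that:

- $k\in L^\infty(\Omega)\cap\mathcal R_U(\bar u)\cap q^\perp$;
- $\zeta\in H^2$ has compact support in $O$;
- $z:=z_k+\zeta$ vanishes on $S$ and is nonpositive on a relative neighborhood of $I$.

The functions $h_j:=\min(j,\max(h,-j\min(\bar u,1)))$ have the first property and converge to $h$. The same holds for
$$k:=h_j+\sum_i(z_h-z_{h_j})(a_i)\,k_i,$$
and $z_k(a_i)=z_h(a_i)$. Let $\zeta'$ be given by (L) for $z_h$ and the sets $S\cap O\subset I_0$. Then $\zeta:=\chi(z_h-z_k)+\zeta'$ has the required properties, and is small when $j$ is large and $\zeta'$ is small. It remains to construct a path for one such direction $k+A\zeta$.

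*Step b.* By the implicit function theorem, there are $s_i(t)=O(t^2)$ such that, with
$$v_t:=\bar u+tk+\sum_is_i(t)k_i,\qquad r_t:=y_{v_t}-\bar y-tz_k,$$
we have $r_t(a_i)=0$ for all $i$. We have $\|r_t\|_\infty=O(t^2)$, and the state equation gives $\|\Delta r_t\|_\infty=O(t^2)$. By the interior gradient estimate, $\|\Delta(\chi r_t)\|_\infty=O(t^2)$.

Take $\Lambda:=\kappa/t$ in Lemma 4.2, with $\kappa>0$ fixed, and set
$$y_t:=y_{v_t}-\chi r_t+t\zeta_\Lambda .$$
The corresponding control is
$$u_t=v_t+\Delta(\chi r_t)-t\Delta\zeta_\Lambda+\phi(\cdot,y_t)-\phi(\cdot,y_{v_t})=\bar u+t(k+A\zeta)+o(t).$$
Outside $O$ we have $u_t=\bar u+tk\ge0$ for small $t$. In $O$ we have $u_t\ge c-C\kappa-O(t)$, which is positive if $\kappa$ is chosen small.

On a fixed relative neighborhood of $I$,
$$y_t=\bar y+tz-t(\zeta-\zeta_\Lambda)\le\bar y\le b .$$
On the rest of $E$, we have $y_t<b$ for small $t$ by uniform convergence. So $u_t$ is feasible.

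*Step c.* Let $\xi:=\zeta-\zeta_\Lambda$. Since $q=0$ on $O$, $\langle q,k\rangle=0$ and $z=0$ on $S$, we have $\Sigma(u_t)=t\int\xi\,d\mu$. The adjoint state is bounded on $O$, because there
$$A^{-1}(\bar y-y_d)\le p=-N\bar u\le0 .$$
Therefore
$$\int\xi\,d\mu=\int_{\omega_\Lambda}\big(p\,A\xi-(\bar y-y_d)\xi\big)\,dx\le C|\omega_\Lambda|^{1/2}\|\xi\|_{H^2}=o(1/\Lambda)=o(t).\qquad\square$$

Recall that *quadratic growth* at $\bar u$ means that $F(u)\ge F(\bar u)+\alpha\|u-\bar u\|_2^2$ for some $\alpha>0$ and all $u\in K$ near $\bar u$.

**THEOREM 4.4.** *Let $\bar u\in K$ satisfy* (H).

(i) *If $\bar u$ is a local solution of $(\mathcal P)$, it has a unique multiplier, and $Q_0\ge0$ on $C(\bar u)$.*

(ii) *Quadratic growth holds at $\bar u$ if and only if $\bar u$ has a multiplier and $Q_0(h)>0$ for all $h\in C(\bar u)\setminus\{0\}$.*

*Proof.* Use Lemma 4.1, and insert the paths of Proposition 4.3 in (4.1). This gives (i), and it gives $Q_0(h)\ge2\alpha\|h\|_2^2$ on $C(\bar u)$ under quadratic growth.

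The converse is the argument of [2, Theorem 2.10]. If quadratic growth fails, there are feasible points $\bar u+t_kh_k$ with $t_k\downarrow0$, $\|h_k\|_2=1$, $h_k\rightharpoonup h$, and cost at most $F(\bar u)+o(t_k^2)$. Then $h\in C(\bar u)$, and (4.1) gives $\limsup Q_0(h_k)\le0$. Weak lower semicontinuity forces $h=0$. But then $Q_0(h_k)\to N>0$, a contradiction. □

**THEOREM 4.5.** *Let $\bar u$ satisfy* (H), *and let quadratic growth hold on $K\cap B$, where $B$ is a closed ball of $L^2(\Omega)$ centered at $\bar u$. Let $F_t$ be the cost with target $y_d+ty_1$, where $y_1\in L^2(\Omega)$, and let $u(t)$ minimize $F_t$ over $K\cap B$. Then*
$$F_t(u(t))=F_t(\bar u)+t^2\operatorname{val}(SP)+o(t^2).$$
*The quotients $h_t:=(u(t)-\bar u)/t$ are bounded. Each of their weak limit points as $t\downarrow0$ is a strong limit point and solves $(SP)$. If $(SP)$ has only one solution $\bar h$, then $h_t\to\bar h$.*

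*Proof.* The minimizers exist by weak compactness. We have
$$F_t(u)-F_t(\bar u)=F(u)-F(\bar u)-t\int_\Omega(y_u-\bar y)y_1\,dx .$$
Hence
$$\alpha\|u(t)-\bar u\|_2^2\le F(u(t))-F(\bar u)\le Ct\|u(t)-\bar u\|_2 .$$
So $h_t$ is bounded and $F(u(t))-F(\bar u)=O(t^2)$. Every weak limit point $h$ is therefore critical.

Let $\Theta(t):=t^{-2}(F_t(u(t))-F_t(\bar u))$. Proposition 4.3 and (4.1) give $\limsup\Theta(t)\le\operatorname{val}(SP)$. On the other hand, (4.1) gives
$$\Theta(t)\ge\tfrac12Q_0(h_t)-\int_\Omega z_{h_t}y_1\,dx+o(1).$$
By weak lower semicontinuity, $h$ solves $(SP)$ and $\Theta(t)\to\operatorname{val}(SP)$. Moreover $Q_0(h_t)\to Q_0(h)$ along the sequence defining $h$. Since $Q_0$ is a Legendre form, that sequence converges strongly. □

**REMARK 4.6.** Write $(\mathcal P)$ in the format of [2], with $Y=C(E)$. The strict semilinearized qualification condition of [2] then implies that the compact operator $h\mapsto z_h|_{\operatorname{supp}\mu}$ maps onto $C(\operatorname{supp}\mu)$. So it fails whenever $\operatorname{supp}\mu$ is infinite.

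Hypothesis (H) allows infinite supports. For example, let $\phi=0$, $U=L^2_+(\Omega)$, and let $\mu$ be the surface measure on a sphere $E$. Let $p$ be the Green potential of $\mu$ minus a function $\psi\in C_c^\infty(\Omega)$, chosen so that $p<0$ on $E$. Then take $\bar u:=\max(-p,0)/N$, $y_d:=\bar y-\Delta\psi$ and $b:=\bar y$.

The condition on $\bar u$ in (H) cannot be removed from Theorem 4.5. In the counterexample for nonnegative controls in Theorem 2.3, it is violated only at the single contact point $a_0$.

## 5. Conclusion and possible extensions

With nonnegative controls, the finiteness assumption of [2] is necessary for a theory without curvature terms that covers all data. When the control constraint is absent, or uniformly inactive near the contact set, the same theory holds on $C^{1,1/2}$ hypersurfaces and needs no strict qualification condition.

Theorem 2.3 characterizes the good sets analytically, and Corollary 3.6 does so geometrically among semialgebraic sets. For arbitrary compact sets of dimension between $n-2$ and $n-1$, we do not have a purely geometric criterion. By Theorem 3.5(iii), such a criterion cannot be stable under finite unions. The bounds $b$ in our counterexamples are only shown to be continuous, and we have not determined whether requiring smooth bounds enlarges the class of good sets. It also remains to compute the curvature term when the control constraint is active at a contact point that is not isolated in $E$.
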